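# Limits to the Robustness of Approximate Bayesian Computation: Bias Bounds for General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum distance approximate Bayesian computation (MD-ABC) accepts a parameter when the simulated and observed empirical measures are close in some norm. Frazier (2020) argues that, for the Hellinger and Cramér–von Mises distances, its posterior mean has the least possible bias under local misspecification, for all smooth functions of the parameter at once. We determine how far this extends, for smooth models with $d$ parameters and shrinking neighborhoods measured in the norm of the algorithm. For the Wasserstein and Kolmogorov norms on the line, there are models in which every estimator loses a factor $2d/(d+1)$. If simulation noise is negligible, MD-ABC meets this bound for every norm as its tolerance decreases to the radius of the neighborhood. If the tolerance is instead $\lambda>1$ times the radius, we find the exact worst-case loss. It is attained by the Kolmogorov norm and has order $\min(\lambda,d)$, whereas for the Wasserstein norm the order is $\min(\lambda,d)^{1/2}$. For tolerances much larger than the radius and the simulation noise, but much smaller than the square root of the radius, the worst-case loss is $(d+1)/2$ for the Kolmogorov norm. For the Wasserstein norm and $d\ge3$ it lies between $\sqrt{d-2}$ and $\sqrt{3d/2}$.

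## 1 Introduction

Many statistical models can be simulated even though their likelihood cannot be evaluated. Approximate Bayesian computation (ABC) handles them by keeping the parameter values whose simulated data fall within a tolerance of the observed data. The comparison is now often made between entire empirical measures, as in the Wasserstein ABC (WABC) of Bernton et al. (2019). Frazier (2020) develops this idea as minimum distance ABC (MD-ABC). Theorem 4.3 of that paper states that, with the Hellinger or Cramér–von Mises (CvM) distance, the posterior mean minimizes the worst-case bias over shrinking neighborhoods, for every smooth function of the parameter.

Two questions remain. First, both distances come from inner products, and the paper leaves open how misspecification affects WABC. Second, its argument passes through tolerances below $n^{-1/2}$, and does not show how the bias depends on the tolerance.

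Other work gives partial answers. Donoho and Liu (1988) show that minimum distance estimators come within a factor two of the least possible bias, and are locally optimal for Hilbertian metrics. For ABC under misspecification, the available theory mainly concerns posterior concentration (Bernton et al., 2019; Frazier et al., 2020; Legramanti et al., 2025). Arguments of this kind bound the error, at best, by the radius of the neighborhood plus the tolerance.

In Section 3 we define the *bias factor* of an estimator, which equals one when the estimator is optimal in Frazier's sense. In Section 4 we show that this value is attainable in all smooth models only for inner product norms, provided the space of measures has dimension at least three. With $d$ parameters, the best guarantee over all norms is $2d/(d+1)$. MD-ABC reaches it when simulation noise is negligible and the tolerance decreases to the radius. It then improves on the minimum distance estimator that it is usually taken to imitate.

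We then find the cost of larger tolerances. With negligible simulation noise and a tolerance $\lambda>1$ times the radius, the worst-case bias factor is one for inner product norms. For scalar data it has order $\min(\lambda,d)^{1/2}$ for the Wasserstein norm, and order $\min(\lambda,d)$ for the Kolmogorov norm, for which we obtain its exact value. We also cover radius $r/\sqrt n$, simulated samples of size $n$, and tolerances between $n^{-1/2}$ and $n^{-1/4}$. Section 5 gives the extremal models. Proofs are in the appendix and use none of the theorems of Frazier (2020).

## 2 Implicit Models and Minimum Distance ABC

We observe $y_1,\dots,y_n$, with empirical measure $\hat\mu_n$. The model is $\{\mu_\theta:\theta\in\Theta\subset\mathbb R^d\}$, the prior density is $\pi$, and $\hat\mu_{\theta,m}$ is the empirical measure of $m=m_n$ observations simulated at $\theta$.

Let $\|\cdot\|$ be a norm on a vector space $\mathcal X$ of finite signed measures with total mass zero. We assume that $\mathcal X$ contains the differences of measures considered below.

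**Definition 2.1.** On the real line, identify $x\in\mathcal X$ with its distribution function $x(y)$. The *Kolmogorov norm* is $\sup_y|x(y)|$. The *Wasserstein norm* is $\int|x(y)|\,dy$, which gives the 1-Wasserstein distance.

The CvM distance with a fixed weight measure and the maximum mean discrepancy come from inner products. The Hellinger distance does so for root densities rather than measures, and we do not treat it.

For a probability measure $Q$ and a tolerance $\epsilon_n$, the MD-ABC functional is

$$
\bar T_n(Q)=\frac{\int\theta\,\mathbb P(\|\hat\mu_{\theta,m}-Q\|\le\epsilon_n)\,\pi(\theta)\,d\theta}{\int\mathbb P(\|\hat\mu_{\theta,m}-Q\|\le\epsilon_n)\,\pi(\theta)\,d\theta}.
$$

The posterior mean is $\bar\theta_n=\bar T_n(\hat\mu_n)$. Limits are taken as $n\to\infty$ with $d$ fixed, and $a_n\ll b_n$ means $a_n/b_n\to0$.

## 3 Measuring Robustness

Fix $\theta_\star$ and write $\mu_\star=\mu_{\theta_\star}$.

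**Assumption 3.1.** The set $\Theta$ is bounded and has $\theta_\star$ in its interior. There is an injective linear map $\xi:\mathbb R^d\to\mathcal X$ such that, with $\|t\|_\xi:=\|\xi t\|$ and constants $c,C>0$,

$$
\|\mu_\theta-\mu_\star-\xi(\theta-\theta_\star)\|\le C\|\theta-\theta_\star\|_\xi^2,\qquad \|\mu_\theta-\mu_\star\|\ge c\|\theta-\theta_\star\|_\xi\qquad(\theta\in\Theta).
$$

Let $K_0$ be the unit ball of $\|\cdot\|_\xi$, and let $\|a\|_*=\sup_{t\in K_0}a't$ be the dual norm. Let $r_n\to0$ be the radius of the neighborhood.

**Definition 3.1.** The *bias factor* of a sequence of functionals $T=(T_n)$ is

$$
\mathcal B(T)=\sup_{M>0}\ \limsup_{n\to\infty}\ \sup\left\{\frac{\|T_n(Q)-\theta\|_\xi}{r_n}:\ \|\theta-\theta_\star\|_\xi\le Mr_n,\ \|Q-\mu_\theta\|\le r_n\right\}.
$$

**Remark 3.1.** Let $\tau$ be a smooth function with gradient $a$ at $\theta_\star$. To first order, the minimax bias for $\tau(\theta)$ is $r_n\|a\|_*$. It is no smaller, because $Q=\mu_\star$ is compatible with $\theta_\star\pm(1-o(1))r_nt$ for every $t\in K_0$. It is attained by $\tau(\theta_\star)+\phi(Q-\mu_\star)$, where $\phi$ is a Hahn–Banach extension of $\xi t\mapsto a't$.

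Thus $\mathcal B(T)\ge1$ is the largest factor by which $\tau\circ T$ misses the minimax bias, over all $\tau$. For an inner product norm, $\|a\|_*^2=a'H^{-1}a$, where $H$ is the Gram matrix of $\xi$. This is the form of the bound in Frazier's Theorem 4.3. Uniformity in $\theta$ takes the place of the Fisher consistency required there.

### 3.1 Example: A Simplex of Explanations

The following construction is used for all our Kolmogorov and Wasserstein examples. Take triangular functions $h_1,\dots,h_J\ge0$ with disjoint supports in $(0,1)$, each of norm one. Given linear forms $\ell_1,\dots,\ell_J$ on $\mathbb R^d\times\mathbb R$, let $S(t,z)$ be the signed measure with distribution function $\sum_i\ell_i(t,z)h_i$. Then

$$
\|S(t,z)\|=\max_i|\ell_i(t,z)|\ \ \text{(Kolmogorov)},\qquad \|S(t,z)\|=\sum_i|\ell_i(t,z)|\ \ \text{(Wasserstein)}.
$$

Suppose that $S(t,0)\ne0$ for $t\neq0$. Let $\mu_\star$ be uniform on $[0,1]$, and put

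$$
\xi t=S(t,0),\qquad \mu_\theta=\mu_\star+\xi\theta,\qquad x=S(0,1),\qquad Q_n=\mu_\star+r_nx. \tag{1}
$$

Let $\Theta$ be a small ball around $\theta_\star=0$. Then $\mu_\theta$, and $Q_n$ for large $n$, have densities bounded away from zero and infinity. We use a uniform prior and independent simulations.

Now let

$$
v(t,z)=\Big(t_1,\dots,t_d,-\sum_jt_j\Big)-\frac{z}{d+1}(1,\dots,1),\qquad \|S(t,z)\|=\|v(t,z)\|_1 .
$$

Both norms can be realized in this way, since $\|v\|_1$ is also a maximum over sign vectors. The coordinates of $p(t)=v(t,-1)$ sum to one. Define $t^{(i)}$ by $p(t^{(i)})=e_i$, for $i=1,\dots,d+1$. Then $Q_n$ is at distance exactly $r_n$ from each $\mu_{r_nt^{(i)}}$. For every $t$,

$$
\frac1{d+1}\sum_i\|t-t^{(i)}\|_\xi=\frac1{d+1}\sum_i\|p(t)-e_i\|_1\ge\frac1{d+1}\sum_i2\{1-p_i(t)\}=\frac{2d}{d+1}. \tag{2}
$$

So $d+1$ parameter values explain the same $Q_n$ equally well, and no estimate is close to all of them.

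## 4 Theoretical Properties

**Assumption 4.1.** The prior density is bounded, positive at $\theta_\star$, and Lipschitz near $\theta_\star$.

**Assumption 4.2.** (i) For some $\kappa>d+1$, $\sup_{\theta,m}\mathbb E\|\sqrt m(\hat\mu_{\theta,m}-\mu_\theta)\|^\kappa<\infty$. (ii) As $m\to\infty$ and $\theta\to\theta_\star$, $\sqrt m(\hat\mu_{\theta,m}-\mu_\theta)\Rightarrow\mathbb G$, a tight symmetric random element of the completion of $\mathcal X$.

We call a model *regular* if Assumptions 3.1, 4.1 and 4.2 hold.

**Remark 4.1.** The models (1) are regular. For the Kolmogorov norm, Assumption 4.2 follows from the Dvoretzky–Kiefer–Wolfowitz inequality and Donsker's theorem, after a quantile transformation. On $[0,1]$, the Wasserstein norm is dominated by the Kolmogorov norm.

### 4.1 A Lower Bound for All Estimators

**Theorem 4.1.**

1. For the Kolmogorov and Wasserstein norms and each $d\ge1$, there is a regular model in which every $T$ has $\mathcal B(T)\ge2d/(d+1)$.
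2. If $\dim\mathcal X\ge3$ and the norm is not induced by an inner product, there is a two-parameter model satisfying Assumption 3.1 in which $\inf_T\mathcal B(T)>1$.

**Remark 4.2.** The theorem covers every tolerance, simulation size and choice of summaries. It also bounds the expected error of any estimator $\hat\theta_n$: take $T_n(Q)=\mathbb E_Q\hat\theta_n$ and use Jensen's inequality. For an inner product norm, orthogonal projection has bias factor one, so part 2 is a characterization. The geometry behind this theorem is classical. The constant $2d/(d+1)$ is that of Bohnenblust (1938), and part 2 rests on Kakutani (1939).

### 4.2 Tolerance Proportional to the Radius

For $\lambda>1$, define

$$
\beta_d(\lambda)=\max_{0\le\eta\le1}\ \frac{\int_{1-\lambda}^{1+\lambda}s\,(\lambda-|\eta s-1|)^{d-1}\,ds}{\int_{1-\lambda}^{1+\lambda}(\lambda-|\eta s-1|)^{d-1}\,ds}. \tag{3}
$$

**Theorem 4.2.** Let the model be regular, $\sqrt m\,r_n\to\infty$, and $\epsilon_n=\lambda r_n$ with $\lambda>1$.

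1. For every norm, $\mathcal B(\bar T)\le\beta_d(\lambda)$. For each $d$ and $\lambda$, equality holds in a regular model with the Kolmogorov norm. Moreover,
$$
1+\frac\lambda3\tanh\frac{d-1}{\lambda}\ \le\ \beta_d(\lambda)\ \le\ \min\Big\{d,\ 1+\lambda\frac{d-1}{d+1}\Big\},\qquad \lim_{\lambda\downarrow1}\beta_d(\lambda)=\frac{2d}{d+1}. \tag{4}
$$
2. For the Wasserstein norm, $\mathcal B(\bar T)\le C_0\min(\lambda,d)^{1/2}$. For each $d$ and $\lambda$, some regular model has $\mathcal B(\bar T)\ge c_0\min(\lambda,d)^{1/2}$. The constants $c_0,C_0>0$ are universal.
3. For an inner product norm, $\mathcal B(\bar T)=1$.

**Remark 4.3.** Theorems 4.1 and 4.2 identify $2d/(d+1)$ as the best guarantee valid for all norms, and show that MD-ABC comes arbitrarily close to it. For $d=1$, MD-ABC is exactly optimal for every norm and every $\lambda>1$. By contrast, the minimum distance estimator can lose a factor arbitrarily close to two even when $d=1$; see Section 5.3.

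**Remark 4.4.** The posterior here is nearly uniform on a section of a norm ball, a local version of a limit found by Jiang et al. (2018). Its mean is the centroid of that section. For $d=1$ this is the midpoint rule of optimal recovery (Micchelli and Rivlin, 1977).

**Remark 4.5.** At radius $r_n=r/\sqrt n$, Theorem 4.2 requires $m\gg n$. At radii $r_n\gg n^{-1/2}$, it allows $m=n$. If in that case $\|\hat\mu_n-Q\|=O_p(n^{-1/2})$, the upper bounds also hold in probability for the error of $\bar\theta_n$, because sampling enlarges the radius only by a factor $1+o_p(1)$.

### 4.3 Large Tolerances

Let $V\in\mathbb R^d$ have density proportional to $e^{-\|t\|_\xi}$, independently of $\mathbb G$. For $t\ne0$, let

$$
N_t(x)=\lim_{\delta\downarrow0}\delta^{-1}\big(\|\xi t+\delta x\|-\|\xi t\|\big).
$$

The limit exists by convexity, and depends on $t$ only through its direction.

**Theorem 4.3.** Let the model be regular, $(\sqrt m\,r_n)^{-1}\to\sigma\in[0,\infty)$, and $r_n\ll\epsilon_n\ll\sqrt{r_n}$.

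1. If $Q_n=\mu_\star+r_nx_n$ and $x_n\to x$ in the completion of $\mathcal X$, then
$$
\frac{\bar T_n(Q_n)-\theta_\star}{r_n}\to D(x):=\mathbb E\big[V\,N_V(x-\sigma\mathbb G)\big].
$$
2. For every norm,
$$
\mathcal B(\bar T)\le\sup_{\|a\|_*=1}\mathbb E|a'V|\le\frac{d+1}2 .
$$
For the Kolmogorov norm, the supremum of $\mathcal B(\bar T)$ over regular models equals $(d+1)/2$.
3. For the Wasserstein norm, $\mathcal B(\bar T)\le\sqrt{3d/2}$. For $d\ge3$, the supremum over regular models is at least $\sqrt{d-2}$.
4. For an inner product norm, $\mathcal B(\bar T)=1$.

For the Wasserstein norm, write $(\xi t)(y)=t'\xi(y)$ with $\xi(y)\in\mathbb R^d$, and put

$$
\psi(y)=\mathbb E\big[V\operatorname{sign}\{V'\xi(y)\}\big],\qquad\Psi(y)=\int_0^y\psi(s)\,ds .
$$

**Corollary 4.1.** Take the Wasserstein norm and a regular model with independent simulations. Let $n/m$ have a finite limit, and let $n^{-1/2}\ll\epsilon_n\ll n^{-1/4}$. If $\sqrt n(\hat\mu_n-\mu_\star)\Rightarrow x+\mathbb G$ for a fixed $x$, then

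$$
\sqrt n(\bar\theta_n-\theta_\star)\Rightarrow\mathcal N\Big(\int\psi(y)x(y)\,dy,\ \operatorname{Var}\Psi(Y)\Big),\qquad Y\sim\mu_\star .
$$

**Remark 4.6.** For scalar data and these tolerances, the corollary answers Frazier's questions about the variance of WABC and its response to local misspecification. In a regular location family with a positive density, $\psi\equiv-1$, so WABC has the same limit as the estimator based on the sample mean. For finite-dimensional summaries, normality of the posterior mean at large tolerances is due to Li and Fearnhead (2018) and Frazier et al. (2018).

**Remark 4.7.** The Wasserstein upper bounds rest on Lemma A.3. It implies that the uniform law on the unit ball of any $d$-dimensional subspace of $L_1$ has variance at most $3\pi\|a\|_*^2/(4d)$ in direction $a$. For subspaces of $L_p$ with $1<p\le2$, bounds of this order follow from uniform convexity (Klartag and Milman, 2008, Lemma 2.2), but their constants diverge as $p\downarrow1$. We do not know of an earlier proof at $p=1$.

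## 5 Additional Examples: Extremal Models

### 5.1 Example: The Kolmogorov Norm

For $\eta\in[0,1]$, use (1) with the forms $t_1+z$ and $t_j\pm(\eta t_1+z)$, for $j=2,\dots,d$. Then $\|x\|=1$, $\|t\|_\xi\ge|t_1|$, and

$$
\{t:\|\xi t-x\|\le\lambda\}=\big\{t:\ |t_1-1|\le\lambda,\ \ |t_j|\le\lambda-|\eta t_1-1|\ \text{ for }j\ge2\big\}. \tag{5}
$$

The first coordinate of the centroid of this set is the ratio in (3). The perturbation makes slightly more room for each nuisance parameter when $t_1$ is positive. The posterior multiplies these $d-1$ gains, which pulls its mean away from the truth.

### 5.2 Example: The Wasserstein Norm

With $w>0$ and independent standard normal variables $g_j$, consider

$$
\|S(t,z)\|=\|t\|_2+|wt_1+z|, \tag{6}
$$

$$
\|S(t,z)\|=\mathbb E\Big|t_1+\sum_{j\ge2}t_jg_j\Big|+|wt_1+z|. \tag{7}
$$

In each case the first term is an integral of absolute values of linear forms. It can therefore be approximated, uniformly on the unit sphere, by a finite sum of such terms. This gives models of the form (1) with $\|x\|=1$. The centroids and moments used in the appendix are continuous under this approximation. Family (6) gives the Wasserstein lower bound in Theorem 4.2, and family (7) the one in Theorem 4.3.

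### 5.3 Example: Competing Estimators

The minimum distance estimator has bias factor at most two, by the triangle inequality. Take the Wasserstein norm, $d=1$, and the forms $(\frac12+\eta)t+z$ and $(\frac12-\eta)t$. The minimizer of $\|\xi t-x\|$ is $1/(\frac12+\eta)$, which tends to two as $\eta\downarrow0$. In the same model MD-ABC has bias factor one, under either Theorem 4.2 or Theorem 4.3.

The growth $\sqrt d$ in Theorem 4.3 cannot be avoided by any asymptotically linear functional, as He and Simpson (1993) found for contamination neighborhoods. Suppose that

$$
T(Q)=\theta_\star+P(Q-\mu_\star)+o(\|Q-\mu_\star\|),
$$

where $P$ is linear and $P\xi=I$. In a Wasserstein model with $\xi t=\sum_i(a_i't)h_i$, taking traces gives

$$
d=\sum_ia_i'Ph_i\le\mathcal B(T)\sum_i\|a_i\|_* .
$$

Let $\sum_i|a_i't|$ discretize the identity $\|t\|_2=\mathbb E|u't|/\mathbb E|u_1|$, where $u$ is uniform on the Euclidean sphere. Then $\sum_i\|a_i\|_*$ tends to $1/\mathbb E|u_1|\le\sqrt{\pi d/2}$. Hence $\mathcal B(T)\ge\sqrt{2d/\pi}$, up to an arbitrarily small error.

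## 6 Discussion

The optimal robustness described by Frazier (2020) extends to every norm when there is one parameter. With two or more parameters it can be guaranteed only for inner product norms, and the best general constant is $2d/(d+1)$. For the Kolmogorov and Wasserstein norms, a generous tolerance can inflate the bias as well as the width of the posterior.

Our results are local and keep $d$ fixed as $n$ grows. The upper bounds require a tolerance above the radius, so approaching $2d/(d+1)$ with MD-ABC requires knowing the radius. For smaller tolerances we have only Theorem 4.1. The Kolmogorov constants are exact, but we have not determined the exact Wasserstein constants.

## Appendix A: Proofs of Main Results

Write $\operatorname{cen}K$ for the centroid of a convex body $K$. Let $U$ be uniform on $K_0$, and let $u=U/\|U\|_\xi$. Polar integration shows that $V$ has the law of $\Gamma_du$, and also that of $\Gamma_{d+1}U$, where $\Gamma_k$ is an independent gamma variable with shape $k$ and unit scale. In particular,

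$$
\mathbb E|a'V|=d\,\mathbb E|a'u|=(d+1)\,\mathbb E|a'U|. \tag{8}
$$

**Proof of Theorem 4.1.** Part 1 follows from (2) with $t=T_n(Q_n)/r_n$.

For part 2 we use Kakutani's theorem: if every plane in a real normed space of dimension at least three is the range of a linear projection of norm one, then the norm comes from an inner product. The parallelogram law fails in some three-dimensional subspace $F\subset\mathcal X$. Hence $F$ contains a plane $\xi(\mathbb R^2)$ onto which $F$ has no such projection.

Choose $x\in F$ outside this plane. Let $\mu_\star$ be the normalized sum of the total variation measures of $\xi e_1$, $\xi e_2$ and $x$. Then $\mu_\theta=\mu_\star+\xi\theta$ and $\mu_\star+zx$ are probability measures for small $\theta$ and $z$.

Put $f(t)=\|x-\xi t\|$. For any $c\in\mathbb R^2$, the projection sending $x$ to $\xi c$ has norm greater than one. So $\|c-t\|_\xi>f(t)$ for some $t$. Apply compactness to the ball $\|c\|_\xi\le f(0)+1$, and use $t=0$ outside it. This gives a finite set $I\ni0$ and $\eta>0$ such that

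$$
\max_{t\in I}\{\|c-t\|_\xi-f(t)\}\ge\eta\qquad\text{for all }c .
$$

Let $R=\max_If$. Given $c$, move the maximizing point $t$ directly away from $c$ by the distance $R-f(t)$. The new point $\tilde t$ satisfies $f(\tilde t)\le R$ and $\|c-\tilde t\|_\xi\ge R+\eta$.

Now take $Q=\mu_\star+r_nx/R$, $c=RT_n(Q)/r_n$ and $\theta=r_n\tilde t/R$. Then $\|Q-\mu_\theta\|\le r_n$, $\|\theta\|_\xi\le2r_n$, and $\|T_n(Q)-\theta\|_\xi\ge(1+\eta/R)r_n$. ∎

**Proof of Theorem 4.2.** Put $K(x)=\{t:\|\xi t-x\|\le\lambda\}$ and $\gamma=(\lambda+1)/(\lambda-1)$.

*Reduction to a centroid.* Apply Lemma A.1 with $\delta=1/\lambda$ and $\|x_n\|\le1$. Then $\mathbb E\|Z_t\|\to0$ uniformly on $RK_0$. Let $f_n(t)=\|\xi t-\delta x_n\|$ and $0<\eta<(1-\delta)/2$. Outside the shell $\{|f_n-1|\le\eta\}$, the difference $p_n-\mathbb 1\{f_n\le1\}$ tends to zero uniformly on $RK_0$.

The shell lies in $3K_0$, and $f_n$ is convex with $f_n(0)\le\delta$. Within the shell, $f_n$ therefore has slope at least $(1-\delta)/6$ along each ray from the origin. So the shell has volume $O(\eta)$, uniformly in $n$. The set $\{f_n\le1\}=K(x_n)/\lambda$ contains $(1-\delta)K_0$. Letting $\eta\downarrow0$ gives

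$$
\frac{\bar T_n(Q_n)-\theta_n}{r_n}-\operatorname{cen}K(x_n)\to0. \tag{9}
$$

For the upper bounds it now suffices to bound $a'\operatorname{cen}K$, where $K=K(x)$, $\|x\|\le1$ and $\|a\|_*=1$.

*Part 1.* Since $K-K\subset2\lambda K_0$, the range of $a't$ on $K$ has length at most $2\lambda$. Also $-K\subset\gamma K$, because for $t\in K$,

$$
\|\xi(-t/\gamma)-x\|\le\frac{\|\xi t-x\|}\gamma+\Big(1+\frac1\gamma\Big)\|x\|\le\frac{\lambda+1}{\gamma}+1=\lambda .
$$

Lemma A.2 gives $a'\operatorname{cen}K\le\beta_d(\lambda)$. Equality follows from (5) and (9), with the maximizing $\eta$.

We turn to (4). The centroid of a convex body in $\mathbb R^d$ lies at least a fraction $1/(d+1)$ of the width from each supporting hyperplane (Bonnesen and Fenchel, 1934). Applied to (5), this gives $\beta_d(\lambda)\le1+\lambda-2\lambda/(d+1)$. Theorem 4.1 gives $\beta_d(\lambda)\ge2d/(d+1)$, and the limit follows.

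Next, the radial function $\varrho(u)=\max\{s:su\in K\}$ takes values in $[\lambda-1,\lambda+1]$, and

$$
\operatorname{cen}K=\frac d{d+1}\,\frac{\mathbb E[u\varrho(u)^{d+1}]}{\mathbb E\varrho(u)^d}.
$$

By convexity of $s\mapsto s^d$,

$$
|\varrho(u)^{d+1}-\varrho(-u)^{d+1}|\le(d+1)\{\varrho(u)^d+\varrho(-u)^d\}.
$$

Pairing $u$ with $-u$ and using (8), we obtain

$$
a'\operatorname{cen}K\le d\,\frac{\mathbb E[|a'u|\varrho(u)^d]}{\mathbb E\varrho(u)^d}\le\min\{d,\ \gamma^d\,\mathbb E|a'V|\}. \tag{10}
$$

In particular, $\beta_d(\lambda)\le d$.

Finally, take $\eta=1/(1+\lambda)$ in (3). The variable $y=(s-1)/\lambda$ then has density proportional to $(\lambda+y)^{d-1}$ on $[-1,1]$. For $y>0$, the ratio of the densities at $y$ and $-y$ is at least $e^{2(d-1)y/\lambda}$. The density of $|y|$ is nondecreasing, so $\mathbb Ey^2\ge1/3$. Hence

$$
\mathbb Ey\ge\mathbb E\Big[|y|\tanh\frac{(d-1)|y|}\lambda\Big]\ge\mathbb Ey^2\,\tanh\frac{d-1}\lambda\ge\frac13\tanh\frac{d-1}\lambda .
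$$

*Part 2, upper bound.* If $\lambda\le4$, use (4). If $\lambda\ge d+1$, then $\gamma^d\le e^2$, so (10) and Lemma A.3 give the bound $e^2\sqrt{3d/2}$.

In the remaining case put $s=\lambda^{-1/2}<1/2$. We have $(\lambda-1)K_0\subset K\subset(\lambda+1)K_0$. So the uniform density on $K/(\lambda+1)$ is at most $\gamma^d$ times that on $K_0$. Jensen's inequality, used twice, and Lemma A.3 give

$$
\exp\Big\{\frac{s(d+1)\,a'\operatorname{cen}K}{\lambda+1}\Big\}\le\gamma^d\,\mathbb Ee^{s(d+1)a'U}\le\gamma^d\,\mathbb Ee^{sa'V}\le\gamma^d\Big(1-\frac9{4\lambda}\Big)^{-\pi d/6}.
$$

Therefore

$$
a'\operatorname{cen}K\le(\lambda+1)\sqrt\lambda\,\Big\{\frac2{\lambda-1}-\frac\pi6\log\Big(1-\frac9{4\lambda}\Big)\Big\},
$$

which is at most a universal multiple of $\sqrt\lambda$.

*Part 2, lower bound.* Since $\mathcal B(\bar T)\ge1$, we may assume $\lambda>4$ and $d\ge3$. Use (6) with

$$
k=\min(\lambda,d),\qquad y_0=\frac1{2\sqrt k},\qquad w=\frac1{\lambda y_0}<1 .
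$$

In a Euclidean unit direction with first coordinate $y$, the body $K(x)$ has radius

$$
\varrho(y)=\min\Big\{\frac{\lambda-1}{1-wy},\ \frac{\lambda+1}{1+wy}\Big\}.
$$

The first term is the minimum for $y\le y_0$. Under the uniform law on $K(x)$, the density of $y$ is $f(y)\propto(1-y^2)^{(d-3)/2}\varrho(y)^d$. Thus

$$
\{\operatorname{cen}K(x)\}_1=\frac d{d+1}\int_0^1y\varrho(y)\Big[1-\Big\{\frac{\varrho(-y)}{\varrho(y)}\Big\}^{d+1}\Big]f(y)\,dy. \tag{11}
$$

For $y>0$ we have $\varrho(y)\ge\lambda/2$ and $\varrho(y)/\varrho(-y)\ge e^{2\min(wy,1/\lambda)}$. So the integrand is nonnegative, and $\int_0^1f\ge1/2$.

On $[0,y_0]$ we have $(\log f)'\ge dw-2dy_0$. This is positive if $\lambda\le d$, and at least $-1/(2y_0)$ if $\lambda>d$. Hence $f(y+y_0/2)\ge e^{-1/4}f(y)$ on $[0,y_0/2]$, which gives $\int_{y_0/2}^1f\ge1/5$.

For $y\ge y_0/2$, the bracket in (11) is at least $1-e^{-d/\lambda}\ge k/(2\lambda)$. So (11) is at least

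$$
\frac34\cdot\frac{y_0}2\cdot\frac\lambda2\cdot\frac k{2\lambda}\cdot\frac15=\frac{3\sqrt k}{320}.
$$

Since $\|t\|_\xi\ge|t_1|$, the claim follows from (9), applied to a sufficiently fine approximation of (6).

*Part 3.* Here $K(x)$ is a $\|\cdot\|_\xi$-ball. Its center $c$ is such that $\xi c$ is the orthogonal projection of $x$ onto $\xi(\mathbb R^d)$. Hence $\|c\|_\xi\le1$. ∎

**Proof of Theorem 4.3.** Use the notation of Lemma A.1. Now $\delta\to0$ and $e_n=o(\delta)$. Also, $\mathbb E\|Z_t\|^\kappa$ is bounded uniformly on $RK_0$, and $Z_{t_n}\Rightarrow\sigma\mathbb G$ for any $t_n\in RK_0$.

*Part 1.* Substitute $t=(1+\delta s)u$ and use $\int_{K_0}t\,dt=0$. This gives

$$
\frac1{\delta\operatorname{vol}K_0}\int_{RK_0}t\,p_n(t)\,dt=d\,\mathbb E\int u\,(1+\delta s)^d\big[p_n\{(1+\delta s)u\}-\mathbb 1\{s\le0\}\big]\,ds, \tag{12}
$$

where $s$ ranges over $0\le1+\delta s\le R$. For fixed $u$ and $s$, we have $p_n(t)=\mathbb P(Y_n\le0)$, where

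$$
Y_n=\delta^{-1}\big\{\|\xi u+\delta(s\,\xi u+Z_t-x_n)\|-1\big\}.
$$

Since $|Y_n-s|\le\|Z_t\|+\|x_n\|$, the bracket in (12) is bounded in absolute value by $C(1+|s|)^{-\kappa}$. The same bound gives $\int_{RK_0}p_n=\operatorname{vol}K_0+O(\delta)$.

The maps $y\mapsto\delta^{-1}(\|\xi u+\delta y\|-1)$ are 1-Lipschitz and converge pointwise to $N_u$. By the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11),

$$
Y_n\Rightarrow N_u(s\,\xi u+\sigma\mathbb G-x)=s+N_u(\sigma\mathbb G-x).
$$

So for each $u$ the acceptance probabilities converge, except at countably many $s$. For any integrable $Y$,

$$
\int[\mathbb P(s+Y\le0)-\mathbb 1\{s\le0\}]\,ds=-\mathbb EY .
$$

By dominated convergence, (12) tends to $-d\,\mathbb E[uN_u(\sigma\mathbb G-x)]$. This equals $D(x)$, because $u$ is symmetric and $N_{-u}(y)=N_u(-y)$. Lemma A.1 completes part 1. The same identity and the symmetry of $\mathbb G$ give $D(0)=0$.

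*Part 2.* Now allow any $\theta_n$ as in Lemma A.1 and any $x_n$ with $\|x_n\|\le1$. Let $Y_n^0$ be $Y_n$ with $x_n$ replaced by zero. Since $|Y_n-Y_n^0|\le1$,

$$
(a'u)\,\mathbb P(Y_n\le0)\le(a'u)\,\mathbb P\{Y^0_n\le\operatorname{sign}(a'u)\}.
$$

Insert this in (12) and take limits as before. For every $a$,

$$
\limsup_n\frac{a'\{\bar T_n(Q_n)-\theta_n\}}{r_n}\le d\,\mathbb E|a'u|+a'D(0)=\mathbb E|a'V| .
$$

The normalized errors are therefore bounded, and all their limit points satisfy the first claimed inequality. If $\|a\|_*=1$, the density of $a'U$ is even, log-concave and supported in $[-1,1]$. Thus $\mathbb E|a'U|\le1/2$, and (8) gives the second inequality.

For sharpness, take the model of Section 5.1 with $0<\eta<1$. For almost every $t$, the function $|(\xi t)(y)|$ has a unique maximizer $y_t$. Then $N_t(g)=\operatorname{sign}\{(\xi t)(y_t)\}\,g(y_t)$ for continuous $g$. The Brownian bridge $\mathbb G$ therefore contributes nothing to $D(x)$. Differentiating $\|S(t,z)\|$ at $z=0$ gives $N_t(x)=\operatorname{sign}t_1$. Hence

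$$
\mathcal B(\bar T)\ge\{D(x)\}_1=\mathbb E|V_1| .
$$

As $\eta\downarrow0$, $K_0$ tends to the cube $[-1,1]^d$, so $\mathbb E|V_1|\to(d+1)/2$ by (8).

*Part 3.* The upper bound follows from part 2 and Lemma A.3. For the Wasserstein norm,

$$
N_t(g)=\int\operatorname{sign}\{t'\xi(y)\}\,g(y)\,dy+\int_{\{t'\xi(y)=0\}}|g(y)|\,dy .
$$

The second term is even in $t$, and the first is linear in $g$. By symmetry of $V$ and $\mathbb G$,

$$
D(x)=\int\psi(y)x(y)\,dy. \tag{13}
$$

In the models approximating (7), $\xi(y)$ is a positive multiple of $e_1$ wherever $x(y)>0$. So $\{D(x)\}_1=\mathbb E|V_1|$. Let $w$ and the approximation error tend to zero. It remains to prove that $\mathbb E|V_1|\ge\sqrt{d-2}$ for the norm $\|t\|_\xi=\mathbb E|t_1+\sum_{j\ge2}t_jg_j|$, which is at least $|t_1|$.

Put $b=\|(0,t_2,\dots,t_d)\|_\xi$. The norm is even in $t_1$, and its second derivative in $t_1$ is at most $2/(\pi b)$. Thus $\|t\|_\xi\le b+t_1^2/(\pi b)$. Under the density on $\mathbb R^{d-1}$ proportional to $e^{-b}$, the variable $b$ has the law of $\Gamma_{d-1}$, so $\mathbb E(1/b)=1/(d-2)$. By Jensen's inequality, the density $f$ of $V_1$ satisfies

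$$
f(s)\ge f(0)\exp\Big\{-\frac{s^2}{\pi(d-2)}\Big\}.
$$

Integrating gives $1/f(0)\ge\pi\sqrt{d-2}$. By Lemma A.3, $V_1$ is a centered normal variable with a random variance $\rho$. Hence

$$
f(0)\,\mathbb E|V_1|=\pi^{-1}\,\mathbb E\rho^{-1/2}\,\mathbb E\rho^{1/2}\ge\pi^{-1},
$$

and the claim follows.

*Part 4.* Let $\|x_n\|\le1$. Along a subsequence, the orthogonal projections of $x_n$ onto $\xi(\mathbb R^d)$ converge to some $\xi c$ with $\|c\|_\xi\le1$. Expanding the squared norm gives $Y_n\Rightarrow s+\langle\xi u,\sigma\mathbb G-\xi c\rangle$. So (12) tends to $d\,\mathbb E[u\langle\xi u,\xi c\rangle]=c$. ∎

**Proof of Corollary 4.1.** Take $r_n=n^{-1/2}$. Part 1 of Theorem 4.3, equation (13) and the extended continuous mapping theorem give the limit $\int\psi\,(x+\mathbb G)$.

By Assumption 4.2(ii) and integration by parts, $\int\psi\,\mathbb G$ is the weak limit of

$$
-m^{-1/2}\sum_{i=1}^m\{\Psi(z_i)-\mathbb E\Psi(Y)\},\qquad z_i\overset{iid}\sim\mu_\star .
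$$

The function $\Psi$ is Lipschitz, and $\mathbb EY^2<\infty$ by Assumption 4.2(i) with $m=1$. The central limit theorem finishes the proof. ∎

### A.1 Additional Lemmas

**Lemma A.1.** Let the model be regular, $r_n\le\epsilon_n\to0$ and $\sqrt m\,\epsilon_n\to\infty$. Let $\theta_n-\theta_\star=O(r_n)$ and $Q_n=\mu_{\theta_n}+r_nx_n$, with $\|x_n\|$ bounded. Put $\delta=r_n/\epsilon_n$, $e_n=\epsilon_n+(\sqrt m\,\epsilon_n)^{-\kappa}$, and, for $\theta=\theta_n+\epsilon_nt$,

$$
Z_t=\frac{\hat\mu_{\theta,m}-\mu_{\theta_n}-\epsilon_n\xi t}{r_n},\qquad p_n(t)=\mathbb P\big(\|\xi t+\delta(Z_t-x_n)\|\le1\big).
$$

Then, for a sufficiently large fixed $R\ge3$,

$$
\frac{\bar T_n(Q_n)-\theta_n}{\epsilon_n}=\frac{\int_{RK_0}t\,p_n(t)\,dt+O(e_n)}{\int_{RK_0}p_n(t)\,dt+O(e_n)} .
$$

Moreover, $Z_t=(\hat\mu_{\theta,m}-\mu_\theta)/r_n+O(\epsilon_n^2/r_n)$ uniformly on $RK_0$.

*Proof.* The function $p_n(t)$ is the acceptance probability at $\theta$. By Assumption 3.1, if $R$ is large and $\|t\|_\xi>R$, then

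$$
\|\mu_\theta-Q_n\|\ge c\,\epsilon_n\|t\|_\xi-O(r_n)\ge\epsilon_n+c\,\epsilon_n\|t\|_\xi/2 .
$$

For such $t$, Markov's inequality gives $p_n(t)\le C(\sqrt m\,\epsilon_n\|t\|_\xi)^{-\kappa}$. Since $\kappa>d+1$ and the prior is bounded, this region contributes $O(e_n)$ to both integrals. On $RK_0$ we have $\pi(\theta)/\pi(\theta_\star)=1+O(\epsilon_n)$. The last statement follows by applying Assumption 3.1 at $\theta$ and at $\theta_n$. ∎

**Lemma A.2.** Let $\lambda>1$ and $\gamma=(\lambda+1)/(\lambda-1)$. Let $K\subset\mathbb R^d$ be a convex body with $0$ in its interior and $-K\subset\gamma K$. If $a\neq0$ and the range of $a't$ on $K$ has length at most $2\lambda$, then $a'\operatorname{cen}K\le\beta_d(\lambda)$.

*Proof.* Let the range be $[-b,c]$. Then $b\ge c/\gamma$ and $b+c\le2\lambda$, so $c\le\lambda+1$. If $d=1$, the midpoint is at most $c(1-1/\gamma)/2\le1=\beta_1(\lambda)$.

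Now let $k=d-1\ge1$. By Brunn's theorem, $g(s)=\operatorname{vol}_k(K\cap\{a't=s\})^{1/k}$ is concave on $[-b,c]$. The inclusion $-K\subset\gamma K$ gives

$$
g(s)\le G(s):=\gamma g(-s/\gamma)\qquad(0\le s\le c).
$$

We must bound the mean $\bar s$ of the density proportional to $g^k$, and we may assume $\bar s>0$. Restrict $g$ to $[-c/\gamma,c]$, and dilate this interval by $(\lambda+1)/c$. Neither step decreases the mean or affects the displayed inequality. So we may assume that $c=\lambda+1$ and that the interval is $[1-\lambda,1+\lambda]$.

Put $w(s)=\gamma^{-k-1}(s/\gamma+\bar s)$. Folding the negative part of the interval onto the positive part gives

$$
0=\int(s-\bar s)g(s)^k\,ds=\int_0^cI(s)\,ds,\qquad I(s)=(s-\bar s)g(s)^k-w(s)G(s)^k. \tag{14}
$$

The affine function $W(s)=s-\bar s-w(s)$ is increasing, with a zero $s_0>\bar s$. For $s\ge\bar s$ we have $I\le WG^k$. Since $I<0$ on $[0,\bar s]$, equation (14) forces $s_0<c$.

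For $p\in[s_0,c]$, let $\ell_p$ be the affine function that agrees with $g$ at $-p/\gamma$ and $\bar s$, and let $L_p(s)=\gamma\ell_p(-s/\gamma)$. Choose the smallest $p$ for which $L_p(p)\le\ell_p(p)$, or $p=c$ if there is none. Drop the subscript.

By concavity, $0\le\ell\le g$ on $[-p/\gamma,\bar s]$, and $\ell\ge g$ on the rest of the interval. Thus $0\le L\le G$ on $[0,p]$, and $L\ge G$ on $[p,c]$. The affine function $\ell-L$ is negative at zero. At $p$ it is nonpositive if $p>s_0$, by continuity, and nonnegative if $p<c$. So it is negative on $(s_0,p)$ and positive on $(p,c]$.

Define $\tilde g=\ell$ for $s<0$ and $\tilde g=\min(\ell,L)$ for $s\ge0$. Its folded integrand is $\tilde I=(s-\bar s)\tilde g^k-wL^k$. We claim that $\tilde I\ge I$ on $[0,c]$.

- If $s\le\bar s$, this follows from $\tilde g\le g$ and $L\le G$.
- If $\bar s<s\le p$ and $\tilde g(s)=\ell(s)$, it follows from $\ell\ge g$ and $L\le G$.
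- Otherwise $\tilde g(s)=L(s)$, and either $\bar s<s\le s_0$ or $s\ge p$. In the first case $W\le0$ and $L\le G$. In the second, $W\ge0$ and $L\ge G$. Either way, $\tilde I=WL^k\ge WG^k\ge I$.

Hence the mean under $\tilde g^k$ is at least $\bar s$.

Multiply $\ell$ by a constant so that $\ell(s)=\lambda-1+\eta s$. Then $L(s)=\lambda+1-\eta s$, and $\ell(1-\lambda)\ge0$ gives $\eta\le1$. If $\eta\ge0$, then $\tilde g(s)=\lambda-|\eta s-1|$, and the mean is at most $\beta_d(\lambda)$. If $\eta<0$, then $\tilde g=\ell$ is decreasing. The mean is then at most one, which is the value at $\eta=0$. ∎

**Lemma A.3.** Let $\|t\|_\xi=\int|t'\xi(y)|\,\nu(dy)$ be a norm on $\mathbb R^d$, where $\nu$ is $\sigma$-finite, and let $\|a\|_*=1$. Then $a'V$ is a scale mixture of centered normal laws, and

$$
\mathbb E(a'V)^2\le\frac{3\pi d}4,\qquad\mathbb E|a'V|\le\sqrt{\frac{3d}2},\qquad\mathbb Ee^{sa'V}\le\Big(1-\frac{9s^2}4\Big)^{-\pi d/6}\quad(0\le s<2/3).
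$$

*Proof.* We start from a Poisson form of the normal mixture representation of the Laplace law. For that representation see Andrews and Mallows (1974), and for its geometric uses see Eskenazis et al. (2018).

Discard the set where $\xi(y)=0$. Take a Poisson process of points $(v,y)$, $v>0$, with intensity $(2\pi)^{-1/2}v^{-3/2}\,dv\,\nu(dy)$, and put

$$
A=\sum v\,\xi(y)\xi(y)' .
$$

The sum converges almost surely, because $\int\|\xi\|_2\,d\nu<\infty$. The Laplace functional of the process gives $\mathbb Ee^{-t'At/2}=e^{-\|t\|_\xi}$. Integrating in $t$ shows that $\mathbb E(\det A)^{-1/2}<\infty$, so $A$ is almost surely invertible.

Put $\rho=a'A^{-1}a$. Let $\mathbb E_s$ be expectation after reweighting the law of the process in proportion to

$$
\omega_s(A)=(\det A)^{-1/2}e^{s^2\rho/2}.
$$

Under $\mathbb E_0$, the mixture of the laws $\mathcal N(0,A^{-1})$ is the law of $V$. Therefore

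$$
\Lambda(s):=\log\mathbb Ee^{sa'V}=\log\mathbb E_0e^{s^2\rho/2},\qquad\Lambda'(s)=s\,\mathbb E_s\rho .
$$

These are finite for $0\le s<1$, since $|a'V|\le\|V\|_\xi$. In particular, $\mathbb E_s\rho<\infty$.

The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that, for $F\ge0$,

$$
\mathbb E\sum F(v,y,A)=\mathbb E\iint F\{v,y,A+v\xi(y)\xi(y)'\}\,\frac{dv\,\nu(dy)}{\sqrt{2\pi}\,v^{3/2}} .
$$

We apply it to the two identities

$$
d=\sum v\,\xi(y)'A^{-1}\xi(y),\qquad\rho=\sum v\,\{a'A^{-1}\xi(y)\}^2, \tag{15}
$$

each multiplied by $\omega_s(A)$. Write

$$
q=\xi(y)'A^{-1}\xi(y),\qquad z=\frac{|a'A^{-1}\xi(y)|}{\sqrt q},\qquad h=\frac{vq}{1+vq}.
$$

By the Sherman–Morrison formula, adding the point $(v,y)$ turns the two summands in (15) into $h$ and $z^2h(1-h)$. It multiplies $\omega_s$ by $(1-h)^{1/2}e^{-hs^2z^2/2}$. Also,

$$
v^{-3/2}\,dv=\sqrt q\,h^{-3/2}(1-h)^{-1/2}\,dh .
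$$

Substitute $h=p^2$, and put $\alpha(b)=\sqrt{2/\pi}\int_0^1e^{-p^2b^2/2}\,dp$. We obtain

$$
d=\mathbb E_s\int\sqrt q\,\alpha(sz)\,d\nu,\qquad \mathbb E_s\rho=\mathbb E_s\int\sqrt q\,z^2\sqrt{\frac2\pi}\int_0^1(1-p^2)e^{-p^2s^2z^2/2}\,dp\,d\nu. \tag{16}
$$

Both factors in the inner integral are nonincreasing in $p$. Chebyshev's integral inequality therefore gives

$$
X:=\mathbb E_s\int\sqrt q\,z^2\alpha(sz)\,d\nu\le\tfrac32\,\mathbb E_s\rho. \tag{17}
$$

For a standard normal variable $g$, the density of $\sqrt{2/\pi}\,|g|$ is at most one. So this variable is stochastically larger than a uniform variable on $[0,1]$, and

$$
\alpha(b)\ge\sqrt{2/\pi}\;\mathbb Ee^{-g^2b^2/\pi}=(\pi/2+b^2)^{-1/2}. \tag{18}
$$

Since $\|a\|_*=1$,

$$
\rho=a'(A^{-1}a)\le\|A^{-1}a\|_\xi=\int\sqrt q\,z\,d\nu .
$$

By (18), the Cauchy–Schwarz inequality and (16),

$$
(\mathbb E_s\rho)^2\le\Big\{\mathbb E_s\int\sqrt q\,\alpha(sz)\,z\,(\pi/2+s^2z^2)^{1/2}\,d\nu\Big\}^2\le X\Big(\frac{\pi d}2+s^2X\Big).
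$$

Inserting (17) and dividing by $\mathbb E_s\rho$ gives

$$
\mathbb E_s\rho\le\frac{3\pi d/4}{1-9s^2/4}\qquad(0\le s<2/3).
$$

At $s=0$ this is the variance bound. It also yields $\mathbb E|a'V|=\sqrt{2/\pi}\,\mathbb E_0\sqrt\rho\le\sqrt{3d/2}$. Integrating $\Lambda'(s)=s\,\mathbb E_s\rho$ gives the exponential bound. ∎
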